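\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mtr}{M_{\rm tr}}
\newcommand{\TT}{\mathcal T^\varepsilon}
\newcommand{\pr}{\mathbf p_r}
\newcommand{\uin}{u^{\rm in}}
\newcommand{\usc}{u^{\rm sc}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\capa}{cap}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

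\title{\textbf{All-Time Tracking of Slowly Modulated Acoustic Modes\\ by Tuned Resonant Bubbles, with Sharp Control Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the tracking of $n$ Dirichlet modes of the pressure scattered by finitely many high-contrast bubbles of size $\eps$, in the linear lossless transmission model with exterior point transducers. The bubbles are either isolated ($p=1$) or grouped in clusters of size $\eps^p$, $0<p<1$. For targets $\sum_{\ell=1}^Le^{i\omega_\ell t}P_\ell(\eps t)$ with a flat start, Mukherjee and Sini proved a tracking estimate on fixed time intervals. On such intervals the targets are smaller than the error bound.

\smallskip\noindent
Assuming that the principal cluster frequencies are tuned to the carriers within $O(\eps)$, and that two generic rank conditions hold, we track these targets on the whole half-line $t\ge0$. The controls are bounded independently of $\eps$, and the error is $O(\eps^{pm})$ for causal envelopes in $W^{m,\infty}$. It suffices to use $Ln$ bubbles and $n$ transducers. Neither number can be lowered if all $\C^n$-valued envelopes are to be tracked with bounded controls. For a modulation rate $\delta\ll\eps^{1-p}$ in place of $\eps$, the cost has the sharp order $1+\delta/\eps$. With exactly $n$ transducers and $m\ge2$, our control has asymptotically minimal mean-square amplitude on horizons of order $1/\delta$.

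\smallskip\noindent
On a fixed interval, generic rank conditions alone allow every sufficiently smooth target to be tracked to any prescribed order in $\eps$, provided it vanishes during an initial waiting time that depends on the order. The sharp order of the cost is then $\eps^{-1}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Tracking Acoustic Modes with Resonant Actuators}

The purpose of this paper is to determine for how long, how accurately and at what cost small bubbles, excited from a distance, can make finitely many acoustic modes follow a given trajectory. The waves propagate in $\R^3$. A bounded domain $\Omega$ contains the bubbles, and the output is the projection of the scattered pressure onto $n$ Dirichlet eigenfunctions of $\Omega$. Classical controllability prescribes a terminal state \cite{BLR,TW}. Here an output is prescribed at every time, as in the tracking problems of \cite{SZ,ZZ}.

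This problem was introduced by Mukherjee and Sini \cite{MS}. They consider modal targets
\begin{equation}\label{eq:intro-target}
 \pr(t)=\sum_{\ell=1}^Le^{i\omega_\ell t}P_\ell(\eps t),
\end{equation}
where $\eps$ is the size of the bubbles. Their design has $Ln$ clusters of size $\eps^p$, $0<p<2/3$, with at least two bubbles each, and at least $Ln$ transducers. Their main theorem bounds the tracking error on a fixed interval $[0,T]$ by $C\eps^\gamma\mathsf N$ and the control by $C\mathsf N$. Here $\gamma\le p$, and $\mathsf N$ is a slow-envelope norm of an ideal source which is flat at $t=0$ to an order $m\ge10$.

As those authors point out, this does not give a vanishing relative error. Indeed, flatness makes the target $O(\eps^{m+1}\mathsf N)$ on $[0,T]$, so the same error bound holds for the zero control. The targets \eqref{eq:intro-target} reach their full size only at times of order $1/\eps$.

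We prove tracking with vanishing relative error, and we give matching lower bounds on the resources it requires. For the targets \eqref{eq:intro-target} the comparison is as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & main theorem of \cite{MS} & Theorems \ref{thm:main} and \ref{thm:sharp}\\ \hline
time interval & fixed $[0,T]$ & $[0,\infty)$\\
relative error & not controlled & $O(\eps^{pm})$ for $W^{m,\infty}$ envelopes\\
geometry & clusters, $0<p<2/3$ & clusters, $0<p<1$, or single bubbles, $p=1$\\
bubbles & at least $2Ln$ & $Ln$ suffice and are necessary\\
transducers & at least $Ln$ & $n$ suffice and are necessary\\
cost & upper bound & upper and lower bounds of the same order
\end{tabular}
\end{center}
Necessity refers to tracking all $\C^n$-valued envelopes with bounded controls. The all-time result needs tuning and rank conditions, which are not identical to those of \cite{MS}; see Remark \ref{rem:compare}. Theorem \ref{thm:fixed} treats fixed intervals under part of the hypotheses that \cite{MS} places on the bubbles and transducers. It applies to arbitrary smooth targets that vanish during an initial waiting time.

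\subsection{Asymptotic Models and Related Work}

The Minnaert resonance of a bubble is analyzed in \cite{AFGLZ,MPS}. The description of several resonators by a capacitance matrix is developed in \cite{ADHLY,FA}. The time-domain Foldy--Lax expansion of \cite{MSJEE}, on which \cite{MS} rests, holds on fixed time intervals. For one bubble, Li and Sini \cite{LS} obtained an expansion with radiation damping up to times of order $1/\eps$. They note that high-frequency resonances may matter at later times.

Two later papers are close to our subject. In \cite{MSopt}, Mukherjee and Sini study quadratic optimal control and stabilization for a reduced finite-dimensional model, and obtain upper bounds on the resonant input cost. K.~Ammari and Sini \cite{AS} characterize the terminal states reachable by freely prescribed point sources, and leave aside their realization by bubbles. Our estimates concern the transmission problem itself.

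From \cite{MS} we take the model, the observation operator, the use of one bank of clusters per carrier, the Perron--Frobenius isolation of a principal mode, and the treatment of a bank as one resonant block. Inverting a system non-causally and then discarding the pre-actuation is the idea of stable inversion, due to Devasia, Chen and Paden \cite{DCP}; see also \cite{ZD}.

\subsection{Control Framework: From an Energy Bound to All-Time Tracking}

We do not approximate the scattered field for long times. The argument has three levels.

\medskip\noindent
\textit{\textbf{Level 1: A bound that does not grow in time.}}
An energy estimate shows that the output at time $t$ is at most $C\eps$ times the $W^{4,1}(-\infty,t)$ norm of the control. The constant does not depend on $t$. This is all we need to know about high frequencies and about weakly radiating cluster modes.

\medskip\noindent
\textit{\textbf{Level 2: An exact inverse near each carrier.}}
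The transfer matrix of the transmission problem has a holomorphic right inverse in a disc around $i\omega_\ell$ of radius comparable to $h=\eps^{1-p}$. At $i\omega_\ell+w$ this inverse has norm $O(1+|w|/\eps)$.

\medskip\noindent
\textit{\textbf{Level 3: Filtering and switching on.}}
We filter each envelope to a bandwidth of order $h$ and apply the exact inverse. The resulting signal reproduces the filtered target for all times, but it has a small tail in $t<0$. We cut this tail off. Since the tail is integrable, Level 1 bounds the effect of the cut at all later times. Levels 1 and 2 also give the lower bounds, by duality.

\section{Mathematical Formulation and Main Results}

\subsection{Geometric Setting and the Physical Model}

We choose units in which the density and bulk modulus of the background equal one. Let $\Omega\subset\R^3$ be a bounded connected $C^{1,1}$ domain. Let $\psi_1,\dots,\psi_n$ be real orthonormal Dirichlet eigenfunctions, $-\Delta\psi_k=\mu_k\psi_k$, extended by zero to $\R^3$. The bubbles are $D_i=z_i+\eps B_i$, $1\le i\le M$, where the $B_i$ are fixed bounded connected Lipschitz domains. We put $D=\bigcup_iD_i$. The transducers are at fixed points $x_1,\dots,x_{\Mtr}\notin\overline\Omega$.

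Throughout, $\eps$ is sufficiently small. The constants $c,C>0$ are independent of $\eps$, of $t$ and of the modulation rate $\delta$ introduced below.

\begin{definition}[Controls and output]
A control is admissible if $\lambda\in C^4(\R;\C^{\Mtr})$ and $\lambda(t)=0$ for $t\le0$. The pressure is the causal weak solution of
\begin{equation}\label{eq:pde}
 \kappa^{-1}\partial_t^2u-\Div(\rho^{-1}\nabla u)=\sum_{q=1}^{\Mtr}\lambda_q(t)\delta_{x_q}\quad\text{in }\R^3\times\R,
\end{equation}
with $\rho=\kappa=1$ outside $D$. The incident field, the scattered field and the output are
\[
 \uin=\sum_q\frac{\lambda_q(t-|x-x_q|)}{4\pi|x-x_q|},\qquad \usc=u-\uin,\qquad
 (\TT\lambda)_k(t)=\int_{\Omega\setminus\overline D}\usc(x,t)\psi_k(x)\,dx .
\]
The observed pressure is $\mathcal O^\eps\usc=\sum_k(\TT\lambda)_k\psi_k$.
\end{definition}

The weak formulation contains the transmission conditions on $\partial D$. A modal target $\pr(t)\in\C^n$ corresponds to the pressure $p_r=\sum_k(\pr)_k\psi_k$. The error $\|\mathcal O^\eps\usc-p_r\|_{H^1(\Omega)}$ is equivalent to $|\TT\lambda-\pr|$. The operator $\TT$ commutes with complex conjugation, so $\Re\lambda$ tracks $\Re\pr$ whenever $\lambda$ tracks $\pr$.

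\subsection{Asymptotic Regime and Cluster Frequencies}

\begin{assumption}[Material scaling]\label{as:mat}
In $D_i$ we have $\rho^{-1}=1+\eps^{-2}a_i$ and $\kappa^{-1}=1+\eps^{-2}b_i$. The constants $a_i,b_i\in[c,C]$ may depend on $\eps$.
\end{assumption}

This is a parametrization of the usual scaling $\rho,\kappa\asymp\eps^2$.

\begin{assumption}[Two-scale geometry]\label{as:geo}
The indices are divided into nonempty clusters $\mathcal I_1,\dots,\mathcal I_N$ with fixed distinct centers $y_\alpha\in\Omega$. For some $p\in(0,1]$,
\[
 |z_i-y_\alpha|\le C\eps^p\quad(i\in\mathcal I_\alpha),\qquad |z_i-z_j|\ge c\eps^p\quad(i\ne j).
\]
The value $p=1$ is allowed only if every cluster is a single bubble. We set $h=\eps^{1-p}$.
\end{assumption}

For $i\in\mathcal I_\alpha$, let $V_i\in\dot H^1(\R^3)$ equal $\delta_{ij}$ on $\eps^{-1}D_j$, $j\in\mathcal I_\alpha$, and be harmonic elsewhere. The capacitance matrix $\mathcal C$ has entries $\int\nabla V_i\cdot\nabla V_j$ when $i,j$ belong to one cluster, and zero otherwise. With $\mathsf b=\diag(b_i|B_i|)$, we define the \emph{cluster frequencies} $\nu_j>0$ and real vectors $e_j$ by
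\begin{equation}\label{eq:eig}
 \mathcal Ce_j=\nu_j^2\mathsf be_j,\qquad e_j^\top\mathsf be_k=\delta_{jk},\qquad 1\le j,k\le M .
\end{equation}
Each $e_j$ is chosen with support in one cluster. We write $\nu_\alpha^*$ for the lowest frequency of cluster $\alpha$ and $e_\alpha^*$ for its vector, and we put $\theta_\alpha=\sum_i(\mathcal Ce^*_\alpha)_i$. The Minnaert frequency of bubble $i$ is $\omega_{M,i}=(\capa(B_i)/(b_i|B_i|))^{1/2}$, where the unit ball has capacity $4\pi$. If $\mathcal I_\alpha=\{i\}$, then $\nu^*_\alpha=\omega_{M,i}$ and $\theta_\alpha^2=\capa(B_i)\omega_{M,i}^2$.

\subsection{Tuning and Spatial Controllability}

Fix distinct carriers $\omega_1,\dots,\omega_L>0$. They need not be Dirichlet frequencies.

\begin{assumption}[Tuning]\label{as:tun}
The clusters form $L$ banks $\mathcal N_1,\dots,\mathcal N_L$ of $n$ clusters each. For $\alpha\in\mathcal N_\ell$ and $i\in\mathcal I_\alpha$,
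\[
 |\omega_{M,i}-\omega_\ell|\le Ch,\qquad |\nu_\alpha^*-\omega_\ell|\le C\eps .
\]
\end{assumption}

\noindent\textit{Realizability of Assumption \ref{as:tun}.}
First choose the $b_i$ so that $\omega_{M,i}=\omega_\ell$. This suffices for a single bubble. In a larger cluster, \eqref{eq:cap} below gives $\nu_\alpha^*=\omega_\ell+O(h)$. Multiplying all its $b_i$ by $(\nu^*_\alpha/\omega_\ell)^2=1+O(h)$ then gives exact tuning.

\medskip
Let $G_s(x)=e^{-s|x|}/(4\pi|x|)$. The input, output and interaction matrices are
\[
 \mathbf G(s)_{\alpha q}=G_s(y_\alpha-x_q),\qquad
 \Phi(s)_{k\alpha}=(G_s*\psi_k)(y_\alpha),\qquad
 \Gamma(s)_{\alpha\beta}=\begin{cases}G_s(y_\alpha-y_\beta),&\alpha\ne\beta,\\ -s/4\pi,&\alpha=\beta.\end{cases}
\]
We denote by $\mathbf G_\ell$, $\Phi_\ell$, $\Gamma_\ell$ their values at $s=i\omega_\ell$, with the cluster indices restricted to $\mathcal N_\ell$.

\begin{assumption}[Bank-wise rank conditions]\label{as:rank}
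For every $\ell$, the $n\times n$ matrix $\Phi_\ell$ is invertible and the $n\times\Mtr$ matrix $\mathbf G_\ell$ has rank $n$.
\end{assumption}

\noindent\textit{Realizability of Assumption \ref{as:rank}.}
Since $(s^2-\Delta)(G_s*\psi_k)=\psi_k$, the functions $G_s*\psi_k$ are real-analytic and linearly independent in $\Omega$. Hence $\det\Phi_\ell$ is a nontrivial analytic function of the centers, and it vanishes only on a null set. For distinct centers, the functions $G_s(y_\alpha-\cdot)$ are analytic off the centers and are linearly independent because of their singularities. Thus, with $\Mtr=n$, almost every placement of the transducers makes all the $\mathbf G_\ell$ invertible. The same $n$ transducers serve every bank.

\subsection{Control Objective and Main Results}

For an integer $m\ge1$, let $\mathscr E^m$ be the space of tuples $P=(P_1,\dots,P_L)$ with $P_\ell\in W^{m,\infty}(\R;\C^n)$ and $P_\ell=0$ on $(-\infty,0]$. Its norm is $\|P\|_m=\sum_\ell\|P_\ell\|_{W^{m,\infty}}$. No decay at infinity is required. For a modulation rate $\delta>0$, set
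\begin{equation}\label{eq:target}
 \pr(t)=\sum_{\ell=1}^Le^{i\omega_\ell t}P_\ell(\delta t),\qquad K=1+\frac\delta\eps .
\end{equation}
Put $\Theta_\ell=\diag(\theta_\alpha)$ and $\mathsf d_\ell=\diag((\nu_\alpha^*)^2-\omega_\ell^2)$, with $\alpha\in\mathcal N_\ell$. Lemma \ref{lem:perron} shows that $\Theta_\ell$ is invertible. Writing $\dagger$ for the Moore--Penrose inverse, we define the explicit signal $\lambda^*$ by
\begin{equation}\label{eq:explicit}
\begin{gathered}
 R^0_\ell(w)=\mathbf G_\ell^\dagger\bigl[\eps^{-1}\Theta_\ell^{-2}(2i\omega_\ell w+\mathsf d_\ell)-\Gamma_\ell\bigr]\Phi_\ell^{-1},\\
 \Lambda_\ell^*(\tau)=R^0_\ell(\delta\partial_\tau)P_\ell(\tau),\qquad
 \lambda^*(t)=\sum_\ell e^{i\omega_\ell t}\Lambda^*_\ell(\delta t).
\end{gathered}
\end{equation}

\begin{theorem}[All-time resonant tracking]\label{thm:main}
Let Assumptions \ref{as:mat}--\ref{as:rank} hold, let $m\ge1$, and let $\eps$ be sufficiently small. For every $0<\delta\le h$ and $P\in\mathscr E^m$ there is a smooth admissible control $\lambda^\eps$, linear in $P$, with the following properties.
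\begin{enumerate}[(i)]
\item \emph{Tracking.} The solution of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:main}
 \sup_{t\ge0}\|\mathcal O^\eps\usc(t)-p_r(t)\|_{H^1(\Omega)}\le C_m\Bigl(\frac\delta h\Bigr)^m\|P\|_m .
\end{equation}
\item \emph{Cost.} For every $j\ge0$, $\ \sup_{t\ge0}|\partial_t^j\lambda^\eps(t)|\le C_jK\|P\|_1$.
\item \emph{Explicit leading term.} If $m\ge2$, then
\begin{equation}\label{eq:leading}
 \sup_{t\ge0}|\lambda^\eps(t)-\lambda^*(t)|\le CK\,\frac{\eps+\delta}h\,\|P\|_2 .
\end{equation}
The filtered version $\lambda^0$ of $\lambda^*$ defined in \eqref{eq:controls} is admissible and satisfies (ii). Its tracking error on $[0,\infty)$ is bounded by the right-hand side of \eqref{eq:leading}.
\end{enumerate}
In particular, for $\delta=\eps$ the control $\lambda^\eps$ is bounded uniformly in $\eps$ and $t$, and its error is $O(\eps^{pm})$.
\end{theorem}

The lower bounds use the mean-square norm $\|f\|_T=(T^{-1}\int_0^T|f|^2dt)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle_T$. They apply to all admissible controls, whatever their frequency content.

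\begin{theorem}[Optimality]\label{thm:sharp}
Let Assumptions \ref{as:mat} and \ref{as:geo} hold. In (i) and (ii), assume also Assumptions \ref{as:tun} and \ref{as:rank}, fix $\tau_0>0$ and $P\in\mathscr E^1$ not identically zero on $(0,\tau_0)$, and put $T=\tau_0/\delta$.
\begin{enumerate}[(i)]
\item \emph{Order of the cost.} There is $c>0$ such that, for all sufficiently small $\eps$ and $\delta$, every admissible control with $\|\TT\lambda-\pr\|_T\le\frac12\|\pr\|_T$ satisfies $\|\lambda\|_T\ge cK$.
\item \emph{Asymptotic minimality.} Let $\Mtr=n$ and $P\in\mathscr E^2$, and let $\eps\to0$ with $\delta/h\to0$. If the controls $\widetilde\lambda^\eps$ are admissible and $\|\TT\widetilde\lambda^\eps-\pr\|_T\to0$, then
\[
 \liminf\ \|\widetilde\lambda^\eps\|_T/\|\lambda^\eps\|_T\ge1 .
\]
\item \emph{Necessary resources.} Let $\delta=\eps$. Suppose that for every $P\in C_c^\infty((0,\infty);\C^n)^L$ there are admissible controls, bounded in $L^\infty(0,\infty)$ as $\eps\to0$, whose tracking error tends to zero uniformly on $[0,\infty)$. Then $\Mtr\ge n$. Moreover, for each $\ell$ and all small $\eps$, at least $n$ of the frequencies $\nu_1,\dots,\nu_M$ lie within $C\eps$ of $\omega_\ell$. In particular $M\ge Ln$. If in addition Assumption \ref{as:tun} holds, then so does Assumption \ref{as:rank}.
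\end{enumerate}
\end{theorem}

Thus a bounded control cannot build up an envelope of order one on a time scale $o(1/\eps)$. On a fixed interval we can instead drop both the tuning and the carrier structure.

\begin{theorem}[Arbitrary targets on a fixed interval]\label{thm:fixed}
Let Assumptions \ref{as:mat} and \ref{as:geo} hold. Suppose that the matrix $(\psi_k(y_\alpha))$ has rank $n$ and that $\mathbf G(s)$ has rank $N$ for some $s\in\C$. Put $T_*=N\max_{\alpha,q}|y_\alpha-x_q|$, and fix an integer $J\ge1$ and $T>JT_*$. For small $\eps$ and every $\pr\in H^{7J+5}(0,T;\C^n)$ vanishing on $[0,JT_*]$, there is an admissible control such that
\[
 \sup_{t\le T}\|\mathcal O^\eps\usc(t)-p_r(t)\|_{H^1(\Omega)}\le C_{J,T}\,\eps^{pJ}\|\pr\|_{H^{7J+5}},\qquad
 \|\lambda\|_{C^9[0,T]}\le \frac{C_{J,T}}\eps\|\pr\|_{H^{7J+5}} .
\]
Conversely, for each fixed $\pr\ne0$ there is $c>0$ such that every admissible control with $\|\TT\lambda-\pr\|_T\le\frac12\|\pr\|_T$ satisfies $\|\lambda\|_T\ge c/\eps$.
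\end{theorem}

\begin{remark}[Hypotheses and scope]\label{rem:compare}
The rank conditions of Theorem \ref{thm:fixed} follow from those of \cite{MS}. By the analyticity argument above, they hold generically with $n$ bubbles and $n$ transducers. Some waiting time is forced by the finite speed of propagation, but we do not claim that $JT_*$ is the shortest one.

Theorem \ref{thm:main} changes two hypotheses of \cite{MS}. Tuning refers to the exact capacitance matrix of a cluster, not to a first-order model of it. The output condition concerns $\Phi_\ell$, not the point values of the $\psi_k$. Theorem \ref{thm:sharp}(iii) shows that all-time tracking requires conditions on precisely these quantities.

All our controls are open-loop and use advance knowledge of the target. The control $\lambda^\eps$, and the controls of Theorem \ref{thm:fixed} for $J\ge2$, use the exact transfer matrix. The control $\lambda^0$ uses only \eqref{eq:explicit}. Sharpness is asserted for the costs and the counts, not for the error exponents.
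\end{remark}

\subsection*{Organisation of the paper}
Section \ref{sec:transfer} contains the energy bound and an exact formula for the transfer matrix. In Section \ref{sec:block} this matrix is inverted near the carriers. Section \ref{sec:real} turns the inverse into causal signals, and Section \ref{sec:proofs} proves the three theorems.

\section{Bubble Dynamics and the Exact Transfer Operator}\label{sec:transfer}

In this section only Assumptions \ref{as:mat} and \ref{as:geo} are used. We write $\langle s\rangle=1+|s|$.

\subsection{An Output Bound Uniform in Time}

\begin{proposition}\label{prop:energy}
There are matrix functions $\mathfrak h_0,\dots,\mathfrak h_4$, supported in $[0,\infty)$, with $\|\mathfrak h_j\|_{L^\infty}\le C\eps$, such that
\begin{equation}\label{eq:energy}
 \TT\lambda=\sum_{j=0}^4\mathfrak h_j*\lambda^{(j)},\qquad |\TT\lambda(t)|\le C\eps\|\lambda\|_{W^{4,1}(-\infty,t)} .
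\end{equation}
The transfer matrix $H(s)=\sum_js^j\widehat{\mathfrak h}_j(s)$, where the hat denotes the Laplace transform, is holomorphic in $\Re s>0$ and satisfies
\begin{equation}\label{eq:crude}
 \|H(s)\|\le C\eps\langle s\rangle^4/\Re s .
\end{equation}
\end{proposition}

\begin{proof}
Take $\lambda\in C_c^\infty(\R)$ and the solution that vanishes in the remote past. Put $\mathsf n(t)=\|\lambda\|_{W^{4,1}(-\infty,t)}$. The transducers are at a positive distance from $\overline\Omega$. Hence, for a fixed $t_0>0$,
\begin{equation}\label{eq:uin}
 \|\partial_t^j\uin(t)\|_{W^{1,\infty}(\Omega)}\le C\|\lambda\|_{W^{j+2,1}(t-t_0,t)},\qquad j=0,1,2 .
\end{equation}

\noindent\textit{Step 1: Energy of the scattered field.}
Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $\overline D$, supported within $C\eps$ of $D$, and with $|\nabla\chi|\le C/\eps$. Then $\|\nabla\chi\|_{L^2}\le C\eps^{1/2}$. The function $v=u-(1-\chi)\uin=\usc+\chi\uin$ is the finite-energy solution of
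\[
 \kappa^{-1}\partial_t^2v-\Div(\rho^{-1}\nabla v)=g:=-\Div(\uin\nabla\chi)-\nabla\chi\cdot\nabla\uin .
\]
By Sobolev's inequality, $\|\partial_t^jg\|_{\dot H^{-1}}\le C\eps^{1/2}\|\partial_t^j\uin\|_{W^{1,\infty}(\Omega)}$. Let $\mathcal E=\int(\kappa^{-1}|\partial_tv|^2+\rho^{-1}|\nabla v|^2)\,dx$. The energy identity, integrated by parts in time, reads
\[
 \mathcal E(t)=2\Re\langle g(t),\overline{v(t)}\rangle-2\Re\int_{-\infty}^t\langle\partial_tg,\bar v\rangle\,dt' .
\]
Since $\rho^{-1}\ge1$, it follows that $\sup_{t'\le t}\mathcal E(t')^{1/2}\le4\int_{-\infty}^t\|\partial_tg\|_{\dot H^{-1}}dt'$. We apply this to $v$ and to $\partial_tv$, use $\kappa^{-1}\ge1$ and \eqref{eq:uin}, and subtract $\chi\uin$. The result is
\begin{equation}\label{eq:en2}
 \|\nabla\usc(t)\|_{L^2(\R^3)}+\|\partial_t^2\usc(t)\|_{L^2(\R^3)}\le C\eps^{1/2}\mathsf n(t).
\end{equation}

\noindent\textit{Step 2: A second factor $\eps^{1/2}$ from the observation.}
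The distribution $f=(\partial_t^2-\Delta)\usc$ is supported in $\overline D$, and $\|f(t)\|_{H^{-1}}\le C\eps^{1/2}\mathsf n(t)$ by \eqref{eq:en2}. Let $\Psi_k$ be the free wave with initial data $(0,\psi_k)$. Since $\psi_k\in H^1(\R^3)$, this wave is bounded in $H^2(\R^3)$ on bounded time intervals. By Huygens' principle it vanishes in $\Omega$ after the time $\operatorname{diam}\Omega$. Duhamel's formula therefore gives
\[
 \int_{\Omega}\usc(t)\psi_k\,dx=\int_0^{\operatorname{diam}\Omega}\langle f(t-t'),\chi\Psi_k(t')\rangle\,dt' .
\]
The embedding $H^2\subset L^\infty\cap W^{1,6}$ yields $\|\chi\Psi_k(t')\|_{H^1}\le C\eps^{1/2}$. The integral is thus $O(\eps\mathsf n(t))$. The part of the left-hand side over $D$ is at most $C|D|^{5/6}\|\usc\|_{L^6}\le C\eps^3\mathsf n(t)$. This proves the inequality in \eqref{eq:energy}.

\noindent\textit{Step 3: The kernels.}
The value $\TT\lambda(0)$ is a linear function of $(\lambda,\dots,\lambda^{(4)})\in L^1(-\infty,0)^5$ with norm $O(\eps)$. The Hahn--Banach theorem and invariance under time translations give the kernels $\mathfrak h_j$. Density and causality extend the formula to all admissible controls. Finally, $\|\widehat{\mathfrak h}_j(s)\|\le C\eps/\Re s$ gives \eqref{eq:crude}.
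\end{proof}

We use \eqref{eq:energy} to define $\TT\lambda$ whenever $\lambda\in W^{4,1}(-\infty,t)$ for all $t$. If $\lambda$ is admissible and $O(e^{\sigma t})$, $\sigma\ge0$, then $\TT\lambda=\sum_j\partial_t^j(\mathfrak h_j*\lambda)$. Hence $\widehat{\TT\lambda}=H\widehat\lambda$ for $\Re s>\sigma$.

\subsection{Laplace-domain Representation}

Let $X=\bigoplus_iH^1(B_i)$, with dual $X'$. Pairings are bilinear, and $\top$ denotes transposition. Set $\gamma\phi=(\phi(z_i+\eps\,\cdot)|_{B_i})_i$. Let $E:\C^M\to X$ and $\mathbf E:\C^N\to X$ produce the functions that are constant on each bubble and on each cluster, respectively.

Let $\mathcal S(s):X'\to X$ have the kernels $\eps G_s(z_i-z_j+\eps(\xi-\xi'))$ on $B_i\times B_j$. Let $\mathcal S_0$ be obtained from $\mathcal S(0)$ by deleting the blocks between different clusters.

\begin{lemma}\label{lem:static}
The operator $\mathcal S_0$ is uniformly invertible, $\mathcal C=E^\top\mathcal S_0^{-1}E$, and $c\le\mathcal C\le C$ as quadratic forms. In a cluster with several bubbles,
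\begin{equation}\label{eq:cap}
 \mathcal C_{ii}=\capa(B_i)+O(h^2),\qquad
 \mathcal C_{ij}=-\frac{\eps\capa(B_i)\capa(B_j)}{4\pi|z_i-z_j|}+O(h^2)\quad(i\ne j).
\end{equation}
For $\Re s>0$, the operator $\mathcal K_0(s)=\mathcal S_0+s^{-2}E\mathsf b^{-1}E^\top$ has the inverse
\begin{equation}\label{eq:K0}
 \mathcal K_0(s)^{-1}=\mathcal S_0^{-1}-\sum_{j=1}^M\frac{f_jf_j^\top}{s^2+\nu_j^2},\qquad f_j=\mathcal S_0^{-1}Ee_j .
\end{equation}
\end{lemma}

\begin{proof}
The diagonal blocks of $\mathcal S_0$ do not depend on $\eps$. An element $F\in H^1(B_i)'$ is a distribution supported in $\overline{B_i}$, and $\langle\bar F,G_0*F\rangle=\|F\|^2_{\dot H^{-1}}\ge c\|F\|^2_{H^1(B_i)'}$ by the Sobolev extension theorem. So these blocks are invertible.

Off-diagonal blocks occur only if $p<1$, in which case $h\to0$. Each differs by $O(h^2)$ from the operator with the constant kernel $\eps/(4\pi|z_i-z_j|)=O(h)$. A Neumann series gives the uniform inverse. The Newtonian potential of the $i$th column of $\mathcal S_0^{-1}E$ is $V_i$, which identifies $\mathcal C$. The first two terms of the series give \eqref{eq:cap} and the bounds on $\mathcal C$.

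The Woodbury identity gives $\mathcal K_0^{-1}=\mathcal S_0^{-1}-\mathcal S_0^{-1}E(s^2\mathsf b+\mathcal C)^{-1}E^\top\mathcal S_0^{-1}$. By \eqref{eq:eig}, this is \eqref{eq:K0}.
\end{proof}

Let $\mathcal V(s):\C^{\Mtr}\to X$ have the columns $\gamma G_s(\cdot-x_q)$. Let $\mathcal W(s):\C^n\to X$ have the columns $\gamma(G_s*(\mathbf 1_{\Omega\setminus D}\psi_k))$.

\begin{proposition}\label{prop:exact}
There are $c_0>0$ and a holomorphic family $\mathcal P(s):X'\to X$ on $\Sigma=\{\Re s>-1,\ \eps|s|<c_0\}$ with the following properties.
\begin{enumerate}[(a)]
\item For $s\in\Sigma$ with $\Re s>0$ and $\mathbf v\in\C^{\Mtr}$, there is $F\in X'$ such that
\begin{equation}\label{eq:exact}
 (\mathcal K_0(s)+\mathcal P(s))F=-\eps\mathcal V(s)\mathbf v,\qquad H(s)\mathbf v=\mathcal W(s)^\top F .
\end{equation}
\item On $\Sigma$,
\begin{gather}
 \|\mathcal P\|\le C\eps\langle s\rangle,\qquad \|\mathcal P-\eps\mathbf E\Gamma\mathbf E^\top\|\le C\eps^{1+p}\langle s\rangle^2,\label{eq:P}\\
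 \|\mathcal V\|+\|\mathcal W\|\le C,\qquad \|\mathcal V-\mathbf E\mathbf G\|+\|\mathcal W-\mathbf E\Phi^\top\|\le C\eps^p\langle s\rangle .\label{eq:VW}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: The integral equation.}
Choose $\lambda\in C_c^\infty(0,\infty)$ with $\widehat\lambda(s)=\mathbf v$. By the energy estimate, $\widehat u^{\rm sc}(s)$ belongs to $H^1(\R^3)$. Define $\mathcal L:X\to X'$ by
\[
 \langle\mathcal LU,U'\rangle=\sum_i\int_{B_i}\bigl(a_i\nabla U\cdot\nabla U'+\eps^2s^2b_iUU'\bigr)\,d\xi .
\]
After rescaling the integrals over $D$, the transform of \eqref{eq:pde} becomes
\[
 (s^2-\Delta)\widehat u^{\rm sc}=\gamma^\top F,\qquad F=-\eps^{-1}\mathcal L\gamma\widehat u .
\]
Thus $\widehat u^{\rm sc}=G_s*\gamma^\top F$. This gives $H\mathbf v=\mathcal W^\top F$ and $\gamma\widehat u=\mathcal V\mathbf v+\eps^{-1}\mathcal SF$.

The form of $\mathcal L$ decouples the constants from the functions with mean zero on each $B_i$. By Poincar\'e's inequality it is uniformly coercive on the latter when $\eps|s|<c_0$ and $c_0$ is small. Hence
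\[
 \mathcal L^{-1}=(\eps s)^{-2}E\mathsf b^{-1}E^\top+\mathcal M(s),
\]
with $\mathcal M$ holomorphic and uniformly bounded on $\Sigma$. Substituting $\gamma\widehat u=-\eps\mathcal L^{-1}F$ proves \eqref{eq:exact}, with $\mathcal P=\mathcal S-\mathcal S_0+\eps^2\mathcal M$.

\noindent\textit{Step 2: Kernel estimates.}
The norm from $X'$ to $X$ of an operator with kernel $k(\xi,\xi')$ is bounded by the sum of the $L^2$ norms of $k$, $\nabla_\xi k$, $\nabla_{\xi'}k$ and $\nabla_\xi\nabla_{\xi'}k$. Within a cluster, including the case $i=j$, the kernel of $\mathcal S-\mathcal S_0$ is
\[
 k=-\frac{\eps s}{4\pi}\int_0^1e^{-r\eps s|x|}\,dr,\qquad x=\frac{z_i-z_j}\eps+\xi-\xi',\qquad \eps|x|\le C\eps^p .
\]
On $\Sigma$ it satisfies
\[
 |k|\le C\eps|s|,\qquad \Bigl|k+\frac{\eps s}{4\pi}\Bigr|\le C\eps^{1+p}|s|^2,\qquad |\nabla k|+|\nabla^2k|\le C\eps^2|s|^2(1+|x|^{-1}).
\]
The function $|x|^{-1}$ is locally square integrable. Between clusters $\alpha\ne\beta$ the kernel is $O(\eps)$ and differs from $\eps G_s(y_\alpha-y_\beta)$ by $O(\eps^{1+p}\langle s\rangle)$. Its first and second derivatives are $O(\eps^2\langle s\rangle)$. This proves \eqref{eq:P}.

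Near the centers, the functions $G_s(\cdot-x_q)$ and $G_s*(\mathbf 1_{\Omega\setminus D}\psi_k)$ are bounded and have gradients $O(\langle s\rangle)$. Also $G_s*(\mathbf 1_D\psi_k)=O(\eps^2)$ there. This gives \eqref{eq:VW}.
\end{proof}

Whenever $\|\mathcal P\mathcal K_0^{-1}\|\le\frac12$, formula \eqref{eq:exact} becomes
\begin{equation}\label{eq:neumann}
 H=-\eps\,\mathcal W^\top\mathcal K_0^{-1}(I+\mathcal P\mathcal K_0^{-1})^{-1}\mathcal V .
\end{equation}

\section{Local Resonances and Inversion of the Collective Block}\label{sec:block}

We now add Assumption \ref{as:tun}, fix $\ell$, and write $H_\ell(w)=H(i\omega_\ell+w)$.

\subsection{The Principal Modes}

\begin{lemma}\label{lem:perron}
We have $c\le|\theta_\alpha|\le C$. Apart from the $n$ frequencies $\nu^*_\alpha$, $\alpha\in\mathcal N_\ell$, every cluster frequency satisfies $|\nu_j-\omega_\ell|\ge ch$.
\end{lemma}

\begin{proof}
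Suppose that a cluster $\alpha\in\mathcal N_\ell$ has several bubbles. Consider its block of the matrix $h^{-1}(\omega_\ell^2-\mathsf b^{-1/2}\mathcal C\mathsf b^{-1/2})$. By \eqref{eq:cap} and the tuning, this block is symmetric and bounded, and its off-diagonal entries are at least $c$. Such matrices form a compact set. By the Perron--Frobenius theorem, the largest eigenvalue is simple with a uniform gap, and it has a unit eigenvector with uniformly positive entries. So the other frequencies of the cluster lie between $\nu_\alpha^*+ch$ and $\nu^*_\alpha+Ch$, and $|\theta_\alpha|=(\nu^*_\alpha)^2|\sum_i(\mathsf be^*_\alpha)_i|\asymp1$. For a single bubble the bound on $\theta_\alpha$ is immediate.

Finally, $\eps=o(h)$, and all frequencies of any other bank converge to the carrier of that bank.
\end{proof}

\subsection{A Holomorphic Right Inverse}

Define
\[
 Q_0(w)=2i\omega_\ell w+\mathsf d_\ell-\eps\Theta_\ell\Gamma_\ell\Theta_\ell .
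\]
Under Assumption \ref{as:rank} we have $R^0_\ell=\eps^{-1}\mathbf G_\ell^\dagger\Theta_\ell^{-1}Q_0\Theta_\ell^{-1}\Phi_\ell^{-1}$.

\begin{proposition}\label{prop:block}
Let $\varrho=c_1h$, where $c_1\in(0,1)$ is a sufficiently small constant. For small $\eps$ the following hold.
\begin{enumerate}[(a)]
\item $H_\ell$ extends holomorphically to a neighborhood of the half-disc $\{|w|\le3\varrho,\ \Re w\ge0\}$. On this half-disc,
\begin{equation}\label{eq:Hloc}
 \|H_\ell(w)\|\le\frac{C\eps}{\eps+|w|},\qquad
 \|H_\ell(w)-\eps\Phi_\ell\Theta_\ell Q_0(w)^{-1}\Theta_\ell\mathbf G_\ell\|\le C\eps^p .
\end{equation}
If also $|w|\le2\varrho$, then $\|H_\ell'(w)\|\le C\eps(\eps+|w|)^{-2}$.
\item Under Assumption \ref{as:rank}, there is a matrix function $R_\ell$, holomorphic on the full disc $|w|\le3\varrho$, such that $H_\ell R_\ell=I_n$ on the half-disc. On the full disc,
\begin{equation}\label{eq:R}
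 \|R_\ell(w)\|+\|R^0_\ell(w)\|\le C\,\frac{\eps+|w|}\eps,\qquad
 \|R_\ell(w)-R^0_\ell(w)\|\le C\,\frac{(\eps+|w|)^2}{\eps h}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $s=i\omega_\ell+w$ and $\eta=(\eps+|w|)/h$, so that $\eps^p+|w|\le\eta\le\eps^p+3c_1$. The constants in the $O(\cdot)$ terms below do not depend on $c_1$.

\noindent\textit{Step 1: Elimination of the other modes.}
Let $\mathbf F:\C^n\to X'$ have the columns $\mathcal S_0^{-1}Ee^*_\alpha$, $\alpha\in\mathcal N_\ell$, and let $\mathsf A=\diag(s^2+(\nu_\alpha^*)^2)$. By \eqref{eq:K0} and Lemma \ref{lem:perron},
\[
 \mathcal K_0^{-1}=\mathcal R-\mathbf F\mathsf A^{-1}\mathbf F^\top,
\]
where $\mathcal R$ is holomorphic and $O(1/h)$ on the full disc. Since $\mathcal R\mathcal P=O(\eps^p)$, we may define there
\[
 \widetilde{\mathcal R}=(I+\mathcal R\mathcal P)^{-1}\mathcal R=O(1/h),\qquad
 \widetilde{\mathbf F}=(I+\mathcal R\mathcal P)^{-1}\mathbf F=\mathbf F+O(\eps^p).
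\]
Let $\Re w>0$ and $(\mathcal K_0+\mathcal P)F=U$. Put $\mathbf c=\mathsf A^{-1}\mathbf F^\top(U-\mathcal PF)$. Then $F=\mathcal R(U-\mathcal PF)-\mathbf F\mathbf c$, and hence
\[
 F=\widetilde{\mathcal R}U-\widetilde{\mathbf F}\mathbf c,\qquad
 Q\mathbf c=\mathbf F^\top(I-\mathcal P\widetilde{\mathcal R})U,\qquad Q:=\mathsf A-\mathbf F^\top\mathcal P\widetilde{\mathbf F}.
\]
Wherever $Q$ is invertible, \eqref{eq:exact} therefore gives
\begin{equation}\label{eq:block}
 H_\ell=H_{\rm reg}+\eps\,\mathsf CQ^{-1}\mathsf B,
\end{equation}
with $H_{\rm reg}=-\eps\mathcal W^\top\widetilde{\mathcal R}\mathcal V$, $\mathsf C=\mathcal W^\top\widetilde{\mathbf F}$ and $\mathsf B=\mathbf F^\top(I-\mathcal P\widetilde{\mathcal R})\mathcal V$. These three matrices and $Q$ are holomorphic on the full disc. The matrix $\mathbf E^\top\mathbf F$ equals $\Theta_\ell$ in the rows of $\mathcal N_\ell$ and zero in the others. So \eqref{eq:P} and \eqref{eq:VW} yield
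\begin{equation}\label{eq:factors}
\begin{gathered}
 H_{\rm reg}=O(\eps/h),\qquad \mathsf C=\Phi_\ell\Theta_\ell+O(\eta),\qquad \mathsf B=\Theta_\ell\mathbf G_\ell+O(\eta),\\
 Q=Q_0+O\bigl((\eps+|w|)\eta\bigr),\qquad Q_0=O(\eps+|w|).
\end{gathered}
\end{equation}

\noindent\textit{Step 2: Radiation damping.}
The matrix $\Gamma_\ell$ is symmetric, and
\[
 -\Im(\Gamma_\ell)_{\alpha\beta}=\frac{\omega_\ell}{16\pi^2}\int_{\mathbb S^2}e^{i\omega_\ell\vartheta\cdot(y_\alpha-y_\beta)}\,d\vartheta
\]
for all $\alpha,\beta$, including $\alpha=\beta$. This Gram matrix is positive definite. Indeed, its exponentials are the far-field patterns of point sources at distinct points, and these are linearly independent by Rellich's lemma; see also \cite[Lemma 3.4]{AS}. Since $\mathsf d_\ell$ and $\Theta_\ell$ are real,
\[
 \Im(\bar{\mathbf c}^\top Q_0(w)\mathbf c)\ge(2\omega_\ell\Re w+c\eps)|\mathbf c|^2 .
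\]
Also $Q_0=2i\omega_\ell w+O(\eps)$. Together these facts give $\|Q_0^{-1}\|\le C/(\eps+|w|)$ for $\Re w\ge0$. For small $c_1$ and $\eps$, we get $Q^{-1}=Q_0^{-1}(I+O(\eta))$ on the half-disc. Now \eqref{eq:block} and \eqref{eq:factors} give the extension and \eqref{eq:Hloc}.

Once $c_1$ is fixed, Cauchy's estimates give, for $|w|\le2\varrho$,
\[
 \|H_{\rm reg}'\|\le C\eps/h^2,\qquad \|\mathsf B'\|+\|\mathsf C'\|\le C/h,\qquad \|Q'\|\le C .
\]
Differentiating \eqref{eq:block} completes the proof of (a).

\noindent\textit{Step 3: The inverse.}
Under Assumption \ref{as:rank}, the matrices $\mathsf C$ and $\mathsf B\mathbf G_\ell^\dagger=\Theta_\ell+O(\eta)$ are uniformly invertible on the full disc. Set
\[
 \widetilde R=\eps^{-1}\mathbf G_\ell^\dagger(\mathsf B\mathbf G_\ell^\dagger)^{-1}Q\,\mathsf C^{-1},\qquad
 R_\ell=\widetilde R\,(I+H_{\rm reg}\widetilde R)^{-1}.
\]
By \eqref{eq:factors}, $\widetilde R=R_\ell^0+O(\eta(\eps+|w|)/\eps)$ and $H_{\rm reg}\widetilde R=O(\eta)$. Hence, for small $c_1$ and $\eps$, $R_\ell$ is holomorphic and satisfies \eqref{eq:R}. On the half-disc, \eqref{eq:block} gives $H_\ell\widetilde R=I+H_{\rm reg}\widetilde R$, so that $H_\ell R_\ell=I$.
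\end{proof}

\begin{remark}
Step 2 uses the diagonal entries $-s/4\pi$ of $\Gamma$. They include the radiation of each bubble onto itself, which is absent from the delayed system used in \cite{MS}. This term is of lower order on a fixed interval. On the time scale $1/\eps$ it is of leading order, and it damps even an isolated bubble.
\end{remark}

\section{Causal Realization on the Half-Line}\label{sec:real}

In this section Assumptions \ref{as:mat}--\ref{as:rank} hold.

\subsection{Band-limited Inversion}

Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[-\frac12,\frac12]$. For a matrix function $\mathfrak a$ holomorphic near $i[-\varrho,\varrho]$ and a bounded function $f$, put
\[
 \Op(\mathfrak a)f=k_{\mathfrak a}*f,\qquad k_{\mathfrak a}(t)=\frac1{2\pi}\int e^{i\xi t}\zeta(\xi/\varrho)\,\mathfrak a(i\xi)\,d\xi .
\]
Suppose that $\mathfrak a$ is holomorphic on $|w|\le3\varrho$, and let $\|\mathfrak a\|_*$ be its maximum there. Cauchy's estimates and integration by parts give, for all $j,r\ge0$,
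\begin{equation}\label{eq:kernel}
 \|\partial_t^jk_{\mathfrak a}(t)\|\le C_{j,r}\|\mathfrak a\|_*\,\varrho^{j+1}(1+\varrho|t|)^{-r},\qquad
 \|\partial_t^j\Op(\mathfrak a)f\|_\infty\le C_j\|\mathfrak a\|_*\|f\|_\infty .
\end{equation}
We have $\Op(w\mathfrak a)f=\Op(\mathfrak a)f'$ for $f\in W^{1,\infty}$. The kernel $k_1$ has integral one, and its higher moments vanish. Taylor's formula therefore gives
\begin{equation}\label{eq:filter}
 \|\Op(1)f-f\|_\infty\le C_mh^{-m}\|f^{(m)}\|_\infty .
\end{equation}

\begin{lemma}\label{lem:band}
Let $f$ be bounded and zero for $t<0$, and let $\mathfrak a$ be holomorphic on $|w|\le3\varrho$. Then
\begin{equation}\label{eq:band}
 \TT\bigl(e^{i\omega_\ell t}\Op(\mathfrak a)f\bigr)=e^{i\omega_\ell t}\Op(H_\ell\mathfrak a)f,\qquad
 \|\Op(H_\ell\mathfrak a)f\|_\infty\le C\|\Op(\mathfrak a)f\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The input is $k*(e^{i\omega_\ell t}f)$, where $k=e^{i\omega_\ell t}k_{\mathfrak a}$ is a Schwartz function. It decays rapidly as $t\to-\infty$, together with its derivatives. Both $\mathfrak h_j$ and $f$ are bounded and supported in $[0,\infty)$. So Fubini's theorem applies, and the output is $(\TT k)*(e^{i\omega_\ell t}f)$.

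For $\sigma>0$, the function $\sum_j(e^{-\sigma t}\mathfrak h_j)*(\partial_t+\sigma)^jk$ has the Fourier transform $H(\sigma+i\xi)\widehat k(i\xi)$. It converges pointwise to $\TT k$ as $\sigma\downarrow0$. On the compact support of $\widehat k$, the factor $H(\sigma+i\xi)$ converges uniformly by Proposition \ref{prop:block}(a). Hence $\TT k=e^{i\omega_\ell t}k_{H_\ell\mathfrak a}$, which proves the identity.

Next, $\Op(H_\ell\mathfrak a)f=\widetilde k*\Op(\mathfrak a)f$, where $\widetilde k$ has the Fourier transform $\mathfrak m(\xi)=\zeta(\xi/(2\varrho))H_\ell(i\xi)$. Proposition \ref{prop:block}(a) gives $\|\mathfrak m\|_{L^2}\le C\eps^{1/2}$ and $\|\mathfrak m'\|_{L^2}\le C\eps^{-1/2}$. Therefore $\|\widetilde k\|_{L^1}^2\le C\|\mathfrak m\|_{L^2}\|\mathfrak m'\|_{L^2}\le C$.
\end{proof}

\subsection{Removal of the Pre-actuation}

Fix $\chi_0\in C^\infty(\R;[0,1])$ that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$.

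\begin{lemma}\label{lem:cut}
Let $P\in\mathscr E^m$, $f(t)=P_\ell(\delta t)$ and $\|\mathfrak a\|_*\le Ch/\eps$. Then $d(t)=(1-\chi_0(\varrho t))e^{i\omega_\ell t}\Op(\mathfrak a)f(t)$ satisfies
\[
 \|d\|_\infty\le C_m\frac h\eps\Bigl(\frac\delta h\Bigr)^m\|P\|_m,\qquad
 \sup_{t\in\R}|\TT d(t)|\le C_m\Bigl(\frac\delta h\Bigr)^m\|P\|_m .
\]
\end{lemma}

\begin{proof}
For $t'\ge0$ we have $|f(t')|\le(\delta t')^m\|P\|_m$. If $t\le1/\varrho$ and $t'\ge0$, then $1+\varrho|t-t'|\ge c(1+\varrho|t|+\varrho t')$. Thus \eqref{eq:kernel} with $r=m+4$ gives
\[
 |\partial_t^j\Op(\mathfrak a)f(t)|\le C_m\frac h\eps\Bigl(\frac\delta\varrho\Bigr)^m\frac{\|P\|_m}{(1+\varrho|t|)^2},\qquad t\le\frac1\varrho,\quad j\le4 .
\]
This proves the first bound. Integration in $t$ gives $\|d\|_{W^{4,1}(\R)}\le C_m\eps^{-1}(\delta/h)^m\|P\|_m$. The second bound follows from \eqref{eq:energy}.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

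\subsection{Proof of Theorem \ref{thm:main}}

With $g_\ell(t)=P_\ell(\delta t)$, define
\begin{equation}\label{eq:controls}
 \lambda^\eps=\chi_0(\varrho t)\sum_\ell e^{i\omega_\ell t}\Op(R_\ell)g_\ell,\qquad
 \lambda^0=\chi_0(\varrho t)\sum_\ell e^{i\omega_\ell t}\Op(R^0_\ell)g_\ell .
\end{equation}
Both controls are smooth and admissible. Note that $\Op(R_\ell^0)g_\ell=k_1*(\Lambda^*_\ell(\delta\,\cdot))$. By \eqref{eq:R}, Lemma \ref{lem:cut} applies to both $R_\ell$ and $R^0_\ell$.

\medskip\noindent\textit{Step 1: Tracking.}
By Lemma \ref{lem:band} and $H_\ell R_\ell=I$, the signal $e^{i\omega_\ell t}\Op(R_\ell)g_\ell$ has the output $e^{i\omega_\ell t}\Op(1)g_\ell$. Let $d_\ell$ be the part of this signal removed by the cutoff. Then
\[
 \TT\lambda^\eps-\pr=\sum_\ell e^{i\omega_\ell t}\bigl(\Op(1)g_\ell-g_\ell\bigr)-\sum_\ell\TT d_\ell .
\]
Estimate \eqref{eq:filter} and Lemma \ref{lem:cut} give \eqref{eq:main}.

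\medskip\noindent\textit{Step 2: Cost.}
Write $R_\ell(w)=R_\ell(0)+w\mathfrak a(w)$. By \eqref{eq:R} and the maximum principle, $\|R_\ell(0)\|\le C$ and $\|\mathfrak a\|_*\le C/\eps$. Hence \eqref{eq:kernel} gives
\[
 \|\partial_t^j\Op(R_\ell)g_\ell\|_\infty\le C_j\bigl(\|g_\ell\|_\infty+\eps^{-1}\|g'_\ell\|_\infty\bigr)\le C_jK\|P\|_1 .
\]
Since $\varrho\le1$, this proves (ii). The same argument applies to $\lambda^0$.

\medskip\noindent\textit{Step 3: The explicit control.}
Write $R_\ell-R^0_\ell=Z_0+wZ_1+w^2Z_2(w)$ with constant $Z_0,Z_1$. Using \eqref{eq:R} at $w=0$, on $|w|=\eps$ and on $|w|=3\varrho$, we obtain
\[
 \|Z_0\|\le C\eps/h,\qquad \|Z_1\|\le C/h,\qquad \|Z_2\|_*\le C/(\eps h).
\]
Consequently,
\begin{equation}\label{eq:diff}
 \|\Op(R_\ell-R^0_\ell)g_\ell\|_\infty\le C\frac{(\eps+\delta)^2}{\eps h}\|P\|_2=CK\frac{\eps+\delta}h\|P\|_2 .
\end{equation}
By \eqref{eq:filter} with $m=1$, the function $\Op(R_\ell^0)g_\ell$ differs from $\Lambda_\ell^*(\delta\,\cdot)$ by at most $CK(\delta/h)\|P\|_2$. By Lemma \ref{lem:cut} with $m=2$, $\|d_\ell\|_\infty\le C\delta^2(\eps h)^{-1}\|P\|_2$. These three bounds prove \eqref{eq:leading}.

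Finally, repeat Step 1 for $\lambda^0$ with $m=2$. The only new term in the error is $\sum_\ell e^{i\omega_\ell t}\Op(H_\ell(R^0_\ell-R_\ell))g_\ell$. It is bounded by \eqref{eq:band} and \eqref{eq:diff}. Since $\delta\le h$, this proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\textit{Step 1: A duality estimate.}
For an admissible $\lambda$, put
\[
 \Lambda_\ell(\tau)=e^{-i\omega_\ell\tau/\delta}\lambda(\tau/\delta),\qquad Y_\ell(\tau)=e^{-i\omega_\ell\tau/\delta}(\TT\lambda)(\tau/\delta).
\]
Let $\phi\in C_c^\infty((0,\tau_0);\C^n)$. We multiply $\lambda$ by a smooth cutoff with values in $[0,1]$, equal to one for $\delta t\le\sup\operatorname{supp}\phi$ and to zero for $t\ge T$. By causality this changes neither $\Lambda_\ell$ nor $Y_\ell$ on the support of $\phi$. After the cutoff, $\|\Lambda_\ell\|_{L^2(\R)}\le\tau_0^{1/2}\|\lambda\|_T$ and $\widehat Y_\ell(z)=H_\ell(\delta z)\widehat\Lambda_\ell(z)$. We claim that
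\begin{equation}\label{eq:line}
 \|H_\ell(\delta z)\|\le CK^{-1}|z|^5\qquad(\Re z=1,\ 0<\delta\le1).
\end{equation}
By \eqref{eq:crude}, the left-hand side is at most $C(\eps/\delta)|z|^4$. This suffices if $\delta\ge\eps$. If $\delta<\eps$, then $K\le2$. In that case we use \eqref{eq:Hloc} when $\delta|z|\le3\varrho$, and $\eps/\delta\le h/\delta\le C|z|$ otherwise. This proves \eqref{eq:line}. Plancherel's theorem on $\Re z=1$ now gives
\begin{equation}\label{eq:dual}
 \Bigl|\int Y_\ell\cdot\phi\,d\tau\Bigr|\le CK^{-1}\|\lambda\|_T\|\phi\|_{H^5}.
\end{equation}

\medskip\noindent\textit{Step 2: Proof of (i).}
By the Riemann--Lebesgue lemma, $\|\pr\|_T^2\to\tau_0^{-1}\sum_\ell\|P_\ell\|^2_{L^2(0,\tau_0)}>0$ as $\delta\to0$. Fix $\phi_\ell\in C_c^\infty(0,\tau_0)$ so close to $P_\ell$ in $L^2(0,\tau_0)$ that $\varphi(t)=\sum_\ell e^{i\omega_\ell t}\phi_\ell(\delta t)$ satisfies $\|\varphi-\pr\|_T\le\frac16\|\pr\|_T$ for small $\delta$. The hypothesis on $\lambda$ gives
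\[
 |\langle\TT\lambda,\varphi\rangle_T|\ge\bigl(\tfrac12-\tfrac32\cdot\tfrac16\bigr)\|\pr\|_T^2\ge c .
\]
Since $\langle\TT\lambda,\varphi\rangle_T=\tau_0^{-1}\sum_\ell\int Y_\ell\cdot\bar\phi_\ell\,d\tau$, estimate \eqref{eq:dual} yields $\|\lambda\|_T\ge cK$.

\medskip\noindent\textit{Step 3: Proof of (ii).}
Theorem \ref{thm:main} and (i) give $\|\lambda^\eps\|_T\asymp K$ and $\|\lambda^\eps-\lambda^*\|_T=o(K)$. It is enough to consider sequences along which $\|\widetilde\lambda^\eps\|_T\le CK$. Define $\Lambda_\ell$ and $Y_\ell$ from $\widetilde\lambda^\eps$.

The matrices are now square, so $R_\ell H_\ell=I$ on the half-disc. There \eqref{eq:Hloc} and \eqref{eq:R} give $\|R^0_\ell H_\ell-I\|\le C(\eps+|w|)/h$. If $\Re z=1$ and $\delta|z|>3\varrho$, we use instead \eqref{eq:line}, $\|R_\ell^0(\delta z)\|\le CK|z|$ and $1\le C\delta|z|/h$. In both cases,
\[
 \|R^0_\ell(\delta z)H_\ell(\delta z)-I\|\le C\,\frac{\eps+\delta}h\,|z|^7\qquad(\Re z=1).
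\]
For a fixed test function $\phi$, Plancherel's theorem gives, as in Step 1,
\[
 \int\Lambda_\ell\cdot\phi\,d\tau=\int Y_\ell\cdot R^0_\ell(-\delta\partial_\tau)^\top\phi\,d\tau+o(K).
\]
The tracking hypothesis and the Riemann--Lebesgue lemma imply $Y_\ell\rightharpoonup P_\ell$ in $L^2(0,\tau_0)$. The two coefficients of $R^0_\ell(\delta\partial_\tau)$ are $O(K)$. So the right-hand side equals $\int\Lambda_\ell^*\cdot\phi\,d\tau+o(K)$. It follows that the bounded sequence $K^{-1}(\Lambda_\ell-\Lambda^*_\ell)$ tends weakly to zero in $L^2(0,\tau_0)$.

The functions $K^{-1}\Lambda_\ell^*$ stay in a bounded subset of a fixed finite-dimensional space, so we may test against them. Summing over $\ell$ and using the Riemann--Lebesgue lemma again, we find
\[
 \langle\widetilde\lambda^\eps,\lambda^*\rangle_T=\tau_0^{-1}\sum_\ell\|\Lambda^*_\ell\|^2_{L^2(0,\tau_0)}+o(K^2)=\|\lambda^*\|_T^2+o(K^2).
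\]
The Cauchy--Schwarz inequality proves (ii).

\medskip\noindent\textit{Step 4: Proof of (iii).}
Fix $\ell$ and put $s=i\omega_\ell+A\eps$. If $A\eps\le1$, then \eqref{eq:K0} and \eqref{eq:P} give $\|\mathcal P\mathcal K_0^{-1}\|\le C(\eps+1/A)$, with $C$ independent of $A$. Fix $A$ so large that \eqref{eq:neumann} applies for small $\eps$.

Take a nonzero scalar function $\phi\ge0$ in $C_c^\infty(0,\infty)$. Let $\lambda_{[k]}$ be the bounded controls that track $e^{i\omega_\ell t}\phi(\eps t)\mathbf e_k$, where $\mathbf e_k$ is the $k$th coordinate vector of $\C^n$. Taking Laplace transforms at $s$ gives
\[
 H(s)\,\eps\widehat\lambda_{[k]}(s)=\widehat\phi(A)\mathbf e_k+o(1),\qquad |\eps\widehat\lambda_{[k]}(s)|\le C .
\]
Since $\widehat\phi(A)>0$, the matrix $H(s)$ has a uniformly bounded right inverse. Hence $\Mtr\ge n$, and $H(s)$ is at distance at least $c$ from every matrix of rank less than $n$.

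Suppose that fewer than $n$ of the $\nu_j$ lie within a distance $d$ of $\omega_\ell$. By \eqref{eq:K0}, $\mathcal K_0(s)^{-1}$ is then within $C(1+1/d)$ of an operator of rank less than $n$. By \eqref{eq:neumann}, $c\le C\eps(1+1/d)$, so that $d\le C\eps$ for small $\eps$. This proves the assertion on the frequencies. The carriers are distinct, and so $M\ge Ln$.

Under Assumption \ref{as:tun}, \eqref{eq:Hloc} shows that $H(s)$ is within $C\eps^p$ of a product having $\Phi_\ell$ and $\mathbf G_\ell$ among its factors. Both must therefore have rank $n$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We work in a half-plane $\Re s\ge\sigma_0$, where $\sigma_0\ge1$ is large and independent of $\eps$. There $\mathcal K_0^{-1}$ is uniformly bounded. Put
\[
 \mathsf g(s)=\mathbf E^\top\mathcal K_0(s)^{-1}\mathbf E,\qquad H^0(s)=-\Phi(s)\mathsf g(s)\mathbf G(s).
\]

\noindent\textit{Step 1: Inversion of $H^0$.}
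Green's formula gives
\[
 (s^2+\mu_k)\Phi(s)_{k\alpha}=\psi_k(y_\alpha)-\int_{\partial\Omega}G_s(x-y_\alpha)\,\partial_\nu\psi_k(x)\,dS_x .
\]
The integral is $O(e^{-c\Re s})$. By the first rank condition, $\Phi$ has a holomorphic right inverse of norm $O(|s|^2)$.

By \eqref{eq:K0}, $\mathsf g=\mathbf E^\top\mathcal S_0^{-1}\mathbf E+O(|s|^{-2})$. The first term is uniformly positive definite by Lemma \ref{lem:static}. So $\mathsf g^{-1}$ is bounded.

By the second rank condition, some $N\times N$ minor of $\mathbf G$ is a nonzero finite sum $\sum_j\beta_je^{-t_js}$, with distinct $t_j\in[0,T_*]$ and $\beta_j\ne0$. For large $\sigma_0$ the term with the smallest $t_j$ dominates. Cramer's rule gives a holomorphic right inverse of $\mathbf G$ of norm $O(e^{T_*\Re s})$.

Multiplying the three inverses, we obtain a holomorphic $R^\flat$ with
\[
 H^0R^\flat=I,\qquad \|R^\flat(s)\|\le C|s|^2e^{T_*\Re s}.
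\]

\noindent\textit{Step 2: The defect.}
If $\eps|s|\le c$ with $c$ small, then \eqref{eq:P}, \eqref{eq:VW} and \eqref{eq:neumann} give $\|\eps^{-1}H-H^0\|\le C\eps^p|s|$. If $\eps|s|>c$, then \eqref{eq:crude} and the boundedness of $H^0$ give $\|\eps^{-1}H-H^0\|\le C|s|^4\le C\eps|s|^5$. Hence, on the whole half-plane,
\[
 Z:=I-\eps^{-1}HR^\flat=(H^0-\eps^{-1}H)R^\flat\quad\text{satisfies}\quad \|Z(s)\|\le C\eps^p|s|^7e^{T_*\Re s}.
\]

\noindent\textit{Step 3: The control.}
Extend $\pr$ to an element of $H^{7J+5}(\R)$ with comparable norm and support in $[JT_*,T+1]$. Define
\[
 \widehat\lambda=\eps^{-1}R^\flat\sum_{j=0}^{J-1}Z^j\,\widehat{\mathbf p}_r,\qquad\text{so that}\qquad H\widehat\lambda-\widehat{\mathbf p}_r=-Z^J\widehat{\mathbf p}_r .
\]
The function $s^{7J+5}e^{JT_*s}\widehat{\mathbf p}_r$ belongs to the Hardy space of the half-plane, with norm at most $C\|\pr\|_{H^{7J+5}}$. Up to a constant, its modulus dominates both $\eps|s^{10}\widehat\lambda|$ and $\eps^{-pJ}|s^5Z^J\widehat{\mathbf p}_r|$. By the Paley--Wiener theorem, $\lambda$ vanishes for $t\le0$, and
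\[
 \eps\|e^{-\sigma_0t}\lambda\|_{H^{10}(\R)}+\eps^{-pJ}\|e^{-\sigma_0t}(\TT\lambda-\pr)\|_{H^5(\R)}\le C\|\pr\|_{H^{7J+5}} .
\]
Sobolev's embedding gives the two upper bounds.

\medskip\noindent\textit{Step 4: The lower bound.}
Repeat the proof of \eqref{eq:dual} with $\delta=1$ and no carrier, using \eqref{eq:crude} in place of \eqref{eq:line}. This gives $|\langle\TT\lambda,\varphi\rangle_T|\le C\eps\|\lambda\|_T\|\varphi\|_{H^4}$ for $\varphi\in C_c^\infty(0,T)$. Fix $\varphi$ with $\|\varphi-\pr\|_T\le\frac16\|\pr\|_T$. As in the proof of Theorem \ref{thm:sharp}(i), the left-hand side is at least $\frac14\|\pr\|_T^2$. Hence $\|\lambda\|_T\ge c/\eps$. \qed

\end{document}
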